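\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Sv}{S_{\rm v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\QED{\hfill$\Box$}

\begin{document}

\title{Variable-Length Resolvability for Mixed Sources and Mixed Channels: A Single-Letter Formula and an Expansion in Iterated Logarithms}
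\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable-length $\delta$-channel resolvability asks for the least mean length of a uniform random number which, once encoded, reproduces a given channel output within variational distance $\delta$. For mixed memoryless sources, Yagi and Han found a single-letter formula when the channel is the identity. We give a single-letter formula for mixed memoryless channels. It holds for countable mixtures on countable alphabets and for arbitrary mixtures on finite alphabets. For countable mixtures, the original problem and its componentwise variant have the same resolvability over every memoryless channel, but can differ over a mixed channel. For finite mixtures on finite alphabets and $0<\delta<1$, we then bound the mean length from below by a finite sum $nT_0+T_1\sqrt{n\ln n}+T_2\sqrt{n\ln\ln n}+\cdots$, up to $O(\sqrt n)$. The bound is tight under a nondegeneracy condition, which holds for almost every choice of components and leaves only the first two terms. It is also tight under a symmetry condition, and in that class any prescribed number of iterated logarithms occurs.
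\end{abstract}

\section{Introduction}

In channel resolvability \cite{HV93,Hay06}, a uniform random number is encoded into a channel input so that the output approximates a target distribution. Yagi and Han \cite{YH17} let the random number have variable length, and gave a general formula for the least mean length rate at variational distance $\delta$. A single-letter formula for a memoryless source and a memoryless channel is in \cite{YHdmc}; its fixed-length counterpart is due to Watanabe and Hayashi \cite{WH14}. The closest earlier work is \cite{YH18}, which gives a single-letter formula for a \emph{mixed} memoryless source and the \emph{identity} channel. That paper names mixed memoryless channels as a next step. It also leaves open whether its componentwise variant of the problem is equivalent to the original one over noisy channels. Mixtures have been treated in fixed-length source resolvability \cite{NH13} and in channel coding \cite{YHN}, but we know of no single-letter resolvability formula for a given input to a mixed channel.

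In this paper both the source and the channel are mixed memoryless. The encoder does not know the channel state. A codeword therefore serves different parts of the target in different states, and its length determines the states in which it is useful. Theorem~\ref{th:first} gives the resulting single-letter formula, for countable mixtures on countable alphabets and for arbitrary mixtures on finite alphabets. It contains the formula of \cite{YH18}, and it answers the question on the variant problem (Corollary~\ref{co:dmc} and Example~\ref{ex:gap}).

For finite mixtures on finite alphabets and $0<\delta<1$ we go beyond the first order. Theorem~\ref{th:exp} gives a converse in iterated logarithms, and shows that it is tight up to $O(\sqrt n)$ under either a generic nondegeneracy condition or a symmetry condition. Theorem~\ref{th:depth} shows that arbitrarily many iterated logarithms can appear.

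\section{Problem of Variable-Length Channel Resolvability}

Let $\cX$ and $\cY$ be the input and output alphabets, and let $\mathcal U$ be an alphabet of size $K\ge2$. Logarithms are natural. A \emph{code} consists of a random length $L_n\in\{0,1,\dots\}$ and a map $\varphi_n:\mathcal U^*\to\cX^n$. Given $L_n=l$, the string $U^{(L_n)}$ is uniform on $\mathcal U^l$. We write $\ell_n=L_n\ln K$ for the length in nats. The input $\tilde X^n=\varphi_n(U^{(L_n)})$ produces the output $\tilde Y^n$ of a channel $W^n$. The target $Y^n$ is the output due to a given source $X^n$. With $|f\wedge g|:=\sum_{\by}\min\{f(\by),g(\by)\}$, the variational distance is
\[
d_n:=d(P_{Y^n},P_{\tilde Y^n})=1-|P_{Y^n}\wedge P_{\tilde Y^n}|.
\]

\begin{definition}[\cite{YH17}]
For $\delta\in[0,1)$, the \emph{$\mathrm v(\delta)$-resolvability} $\Sv(\delta)$ is the infimum of $\limsup_n\E[\ell_n]/n$ over sequences of codes with $\limsup_n d_n\le\delta$. \QED
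\end{definition}

\begin{definition}[\cite{YH18}]
Let $P_{X^n}=\sum_i\alpha_iP_{X_i^n}$. In the \emph{variant problem}, each component $X_i^n$ has its own code, of length $\ell_n^{(i)}$ and distance $d_n^{(i)}$ from the output due to $X_i^n$. The infimum of $\limsup_n\sum_i\alpha_i\E[\ell_n^{(i)}]/n$ subject to $\limsup_n\sum_i\alpha_id_n^{(i)}\le\delta$ is denoted by $\Sv^\dagger(\delta)$. \QED
\end{definition}

One always has $\Sv(\delta)\le\Sv^\dagger(\delta)$ \cite[Remark 1]{YH18}. For the identity channel and memoryless components $P_i$ with $\infty>H(P_1)\ge H(P_2)\ge\cdots$, it is shown in \cite[Theorem 4]{YH18} that
\begin{equation}\label{eq:old}
\Sv(\delta)=\Sv^\dagger(\delta)=\Big(\sum_{i\le i^*}\alpha_i-\delta\Big)H(P_{i^*})+\sum_{i>i^*}\alpha_iH(P_i),
\end{equation}
where $i^*$ is the least index with $\sum_{i\le i^*}\alpha_i>\delta$.

\section{Resolvability for Mixed Sources and Mixed Channels}

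\subsection{Definitions}

From now on the source and the channel are mixtures of memoryless components:
\[
P_{X^n}=\int_\Theta P_i^n\,\alpha(di),\qquad W^n=\int_{\cS}W_s^n\,\beta(ds).
\]
Let $\nu$ be the law of the output distribution $P_iW_s$ under $\alpha\times\beta$. Then $P_{Y^n}=\int Q^n\nu(dQ)$. We work in either of two settings.
\begin{itemize}
\item[(A)] The sets $\cX,\cY,\Theta,\cS$ are finite or countably infinite.
\item[(B)] The alphabets $\cX,\cY$ are finite, and $\alpha,\beta$ are arbitrary probability measures. Here we identify $s$ with the matrix $W_s$.
\end{itemize}
If $\cX$ is finite, put $\bar\cX=\cX$. Otherwise identify each letter $x$ with the point $(W_s(y|x))_{s,y}$ of $[0,1]^{\cS\times\cY}$, and let $\bar\cX$ be the closure of $\cX$. Thus $\bar\cX$ is a compact metrizable space, and each $W_s(y|\cdot)$ extends to it continuously, with $\sum_yW_s(y|x)\le1$.

For $P$ in the set $\cP(\bar\cX)$ of probability measures on $\bar\cX$, put $PW_s(y)=\int W_s(y|x)P(dx)$. If $PW_s$ has total mass one, then so does $W_s(\cdot|x)$ for $P$-almost every $x$, and the mutual information $I(P,W_s)\in[0,\infty]$ is defined.

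\begin{definition}
A random quadruple $(\sP,R,\sS,\sQ)$, with $\sP\in\cP(\bar\cX)$ and $R\in[0,\infty]$, is \emph{$\delta$-admissible} if $\sS\sim\beta$ is independent of $(\sP,R)$, $\sQ\sim\nu$, and the event
\[
\cE=\{\sP W_{\sS}=\sQ\ \text{ and }\ I(\sP,W_{\sS})\le R\}
\]
has probability at least $1-\delta$. \QED
\end{definition}

\subsection{Theorems}

\begin{theorem}\label{th:first}
In settings (A) and (B), for every $\delta\in[0,1)$,
\begin{equation}\label{eq:first}
\Sv(\delta)=\inf\{\E[R]:(\sP,R,\sS,\sQ)\text{ is $\delta$-admissible}\}.
\end{equation}
\end{theorem}
(Proof) See Sect.~\ref{sec:pf1}. \QED

\begin{corollary}\label{co:dmc}
In setting (A), let the channel have a single component $W$, and put $J_i=\inf\{I(P,W):P\in\cP(\bar\cX),\ PW=P_iW\}$. Then, for $\delta\in[0,1)$ and with $0\cdot\infty=0$,
\begin{equation}\label{eq:dmc}
\Sv(\delta)=\Sv^\dagger(\delta)=\inf\Big\{\sum_i\alpha_i(1-\delta_i)J_i:\ \delta_i\in[0,1],\ \sum_i\alpha_i\delta_i\le\delta\Big\}.
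\end{equation}
\end{corollary}
(Proof) See Sect.~\ref{sec:pfco}. \QED

\begin{remark}
For the identity channel $J_i=H(P_i)$, and \eqref{eq:dmc} gives \eqref{eq:old}. By \cite[Remark 2]{YH18}, this is also the optimal rate of variable-length source coding with error probability $\delta$, studied earlier in \cite{KY05,Kuz16}. For finite alphabets, $J_i$ is the fixed-length resolvability of \cite{WH14}. \QED
\end{remark}

The equality $\Sv=\Sv^\dagger$ does not extend to mixed channels.

\begin{example}\label{ex:gap}
Let $\cX=\{0,1,2,3,*\}$ and $\cY=\{0,1,2,3\}$. Let $P_1$ be uniform on $\{0,1\}$ and $P_2$ uniform on $\{2,3\}$. For $s=1,2$, let $W_s$ be noiseless on $\{0,1,2,3\}$, with $W_s(\cdot|*)=P_s$. All weights are $1/2$. The single codeword $(*,\dots,*)$ reproduces the target exactly, so $\Sv(\delta)=0$.

Now take the source $P_1$ alone, with distance $\delta_1$. The equation $PW_2=P_1$ forces $P=P_1$ and $I(P,W_2)=\ln2$. Hence $\Pr[\cE]\le\frac12+\frac12\Pr[R\ge\ln2]$, and $\E[R]\ge(1-2\delta_1)\ln2$. The same holds for $P_2$. The converse part of Theorem~\ref{th:first} applies along any subsequence, in particular one on which both $d_n^{(i)}$ converge. Therefore $\Sv^\dagger(\delta)\ge(1-2\delta)\ln2>\Sv(\delta)$ for $\delta<1/2$. \QED
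\end{example}

\section{Proof of Theorem \ref{th:first} and Corollary \ref{co:dmc}}

We use a variable-length form of the second-moment covering bound of \cite[Theorem 2]{Hay06}.

\begin{lemma}\label{le:cover}
Let $(\bar X^n,L)$ be random with values in $\bar\cX^n\times\{0,1,\dots\}$, and put $\ell=L\ln K$. For a distribution $\Omega$ on $\cY^n$ and $\gamma>0$, define
\[
f(\by|\bx,\ell)=\int W_s^n(\by|\bx)\,\one\{W_s^n(\by|\bx)\le e^{\ell-\gamma}\Omega(\by)\}\,\beta(ds),\qquad g(\by)=\E f(\by|\bar X^n,\ell).
\]
Then there is a code whose length is distributed as $L$ and which satisfies $1-d_n\ge|g\wedge P_{Y^n}|-2e^{-\gamma/2}$.
\end{lemma}
(Proof) For each string of length $l$, draw a codeword independently from the law of $\bar X^n$ given $L=l$. Let $\hat g(\by)$ be the average of $f$ over the strings, with weights $\Pr[L=l]K^{-l}$. It has mean $g(\by)$. Since $f\le e^{\ell-\gamma}\Omega$, its variance is at most
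\[
\sum_l\Pr[L=l]^2K^{-l}\,\E[f^2\,|\,L=l]\le e^{-\gamma}\Omega(\by)g(\by).
\]
By the Cauchy--Schwarz inequality, some codebook has $\sum_{\by}|\hat g-g|\le e^{-\gamma/2}$. Its output distribution is at least $\hat g$.

The codewords lie in $\bar\cX^n$. Approximate each by a sequence from $\cX^n$. By dominated convergence, the output probabilities converge, and so does $|P_{Y^n}\wedge P_{\tilde Y^n}|$. This step thus loses less than $e^{-\gamma/2}$. \QED

\subsection{Proof of Theorem \ref{th:first}}\label{sec:pf1}

\emph{1) Converse Part:} Take codes with $\limsup d_n\le\delta$ and $\limsup\E[\ell_n]/n\le R_0$. Generate $\tilde Y^n$ by drawing $\sS\sim\beta$ independently of $U^{(L_n)}$ and sending $\tilde X^n$ through $W_{\sS}^n$. Generate $Y^n$ by drawing $\sQ\sim\nu$ and then $Y^n\sim\sQ^n$. Join the two experiments by a maximal coupling of their outputs, so that $\chi_n=\one\{Y^n=\tilde Y^n\}$ has mean $1-d_n$.

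Let $\sP_n$ be the type of $\tilde X^n$, and let $R_n=\ell_n/n$. The space $\cP(\bar\cX)\times[0,\infty]$ is compact, and the laws of $\sS$ and $\sQ$ do not depend on $n$. So $(\sP_n,R_n,\sS,\sQ,\chi_n)$ converges in law along a subsequence to some $(\sP,R,\sS,\sQ,\chi)$. In the limit, $\sS$ is independent of $(\sP,R)$, $\Pr[\chi=1]\ge1-\delta$, and $\E[R]\le R_0$ by Fatou's lemma. It remains to show that $\cE$ holds almost surely on $\{\chi=1\}$.

By Chebyshev's inequality, the frequency of a letter $y$ is $\sP_nW_{\sS}(y)+o(1)$ in $\tilde Y^n$ and $\sQ(y)+o(1)$ in $Y^n$, in probability. The two frequencies agree when $\chi_n=1$. By continuity, $\sP W_{\sS}=\sQ$ almost surely on $\{\chi=1\}$.

Next let $f(x,y)$ be continuous in $x\in\bar\cX$ and zero for all but finitely many $y$. Put
\[
\psi(x,Q)=\sum_yQ(y)(e^{f(x,y)}-1),\qquad
\Gamma_f(P,s,Q)=\int\Big[\sum_yW_s(y|x)f(x,y)-\psi(x,Q)\Big]P(dx).
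\]
The function $\Gamma_f$ is continuous. For fixed $\bx$, the sum $\Sigma(\bx)=\sum_{j}[f(x_j,Y_j)-\psi(x_j,\sQ)]$ satisfies $\E e^{\Sigma(\bx)}\le1$, because $(1+\psi)e^{-\psi}\le1$. Hence, for $\gamma>0$,
\[
\Pr[\Sigma(\bx)>l\ln K+n\gamma]\le K^{-l}e^{-n\gamma}.
\]
This event is empty unless $l=O(n)$. A union bound over all strings gives
\begin{equation}\label{eq:union}
\Pr[\Sigma(\tilde X^n)>\ell_n+n\gamma]=O(ne^{-n\gamma}).
\end{equation}
On $\{\chi_n=1\}$ we may replace $Y^n$ by $\tilde Y^n$ in $\Sigma$. Chebyshev's inequality and \eqref{eq:union} then yield
\[
\Pr[\chi_n=1,\ \Gamma_f(\sP_n,\sS,\sQ)>R_n+2\gamma]\to0.
\]
The event is open, so it has probability zero in the limit. Let $\gamma\downarrow0$, and let $f$ run through a countable uniformly dense family. We obtain $\sup_f\Gamma_f(\sP,\sS,\sQ)\le R$ almost surely on $\{\chi=1\}$.

Finally, suppose that $PW_s=Q$. Let $f_j$ equal $\ln(W_s(y|x)/Q(y))$, clipped to $[-j,j]$, on the first $j$ letters in the support of $Q$, and zero elsewhere. On that support, each term $W_sf_j-Q(e^{f_j}-1)$ is nonnegative and increases to $W_s\ln(W_s/Q)-W_s+Q$. By monotone convergence, $\Gamma_{f_j}(P,s,Q)\to I(P,W_s)$. Thus $I(\sP,W_{\sS})\le R$ almost surely on $\{\chi=1\}$.

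\emph{2) Direct Part:} Take a $\delta$-admissible quadruple with $\E[R]<\infty$, and fix $\gamma>0$. Given the quadruple, draw $\bar X^n\sim\sP^n$ and set $L=\lceil n(R+3\gamma)/\ln K\rceil$.

In setting (A) let $\Omega=P_{Y^n}$, so that $Q^n\le\Omega/\nu(\{Q\})$. In setting (B) let $\Omega$ be the uniform mixture of the uniform distributions on the type classes, so that $Q^n\le(n+1)^{|\cY|}\Omega$. In both settings, almost surely $\sQ^n\le e^{n\gamma}\Omega$ for all large $n$.

On $\cE$, let $\bar Y^n$ be the output of $W_{\sS}^n$ due to $\bar X^n$. Its conditional law given the quadruple is $\sQ^n$. Define
\[
g'(\by)=\Pr\big[\cE,\ \bar Y^n=\by,\ W_{\sS}^n(\by|\bar X^n)\le e^{\ell-n\gamma}\Omega(\by)\big].
\]
Then $g'\le P_{Y^n}$. Since $\sS$ is independent of $(\bar X^n,L)$, we also have $g'\le g$, where $g$ is as in Lemma~\ref{le:cover} with $n\gamma$ in place of $\gamma$.

On $\cE$, the law of large numbers shows that $W_{\sS}^n(\bar Y^n|\bar X^n)\le e^{n(R+\gamma)}\sQ^n(\bar Y^n)$ with conditional probability tending to one. Hence $\sum_{\by}g'(\by)\to\Pr[\cE]\ge1-\delta$. Lemma~\ref{le:cover} gives codes with $\limsup d_n\le\delta$ and rate $\E[R]+3\gamma$. \QED

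\subsection{Proof of Corollary \ref{co:dmc}}\label{sec:pfco}

Let $S$ denote the infimum in \eqref{eq:dmc}. Given a $\delta$-admissible quadruple, put $\delta_i=\Pr[\cE^c\,|\,\sQ=P_iW]$. Then $\sum_i\alpha_i\delta_i\le\delta$ and $\E[R]\ge\sum_i\alpha_i(1-\delta_i)J_i$. Hence $S\le\Sv(\delta)\le\Sv^\dagger(\delta)$.

Conversely, fix feasible $\{\delta_i\}$. Apply Theorem~\ref{th:first} to component $i$ alone, with $\sP$ nearly attaining $J_i$, and with $R=I(\sP,W)$ with probability $1-\delta_i$ and $R=0$ otherwise. This gives rate $(1-\delta_i)J_i$ at distance $\delta_i$; for $\delta_i=1$ use the null string. Use these codes for the first $j$ components and the null string for the rest. The extra distance is at most $\sum_{i>j}\alpha_i$. Letting $j$ grow slowly with $n$ gives $\Sv^\dagger(\delta)\le S$. \QED

\section{Higher-Order Resolvability for Finite Mixtures}

\subsection{Definitions}

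From here on $\cX,\cY,\Theta,\cS$ are finite, all weights are positive, and $0<\delta<1$. We study
\[
\ell_n^*(\delta):=\inf\{\E[\ell_n]:d_n\le\delta\}.
\]

\begin{remark}
The constraint has to be imposed at each $n$. Replacing the random number by the null string with probability $n^{-1/4}$ preserves $\limsup d_n\le\delta$, yet saves order $n^{3/4}$ nats when $\Sv(\delta)>0$. The finite second-order rate in \cite[Theorem 7]{YH18} should also be read with the constraint $d_n\le\delta$. \QED
\end{remark}

Let $Q_k$, $k\in\cT$, be the distinct distributions $P_iW_s$, with masses $\nu_k$. We call them \emph{targets}. Norms are maximum norms. The conditional information variance is
\[
V(P,W)=\sum_xP(x)\operatorname{Var}_{Y\sim W(\cdot|x)}\Big[\ln\frac{W(Y|x)}{PW(Y)}\Big].
\]

\begin{definition}
A \emph{pattern} is a map $\sigma$ from a set $A_\sigma\subseteq\cS$ to $\cT$ for which the polytope
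\[
\cP_\sigma=\{P\in\cP(\cX):PW_s=Q_{\sigma(s)}\text{ for all }s\in A_\sigma\}
\]
is nonempty. Its \emph{supply} is $b_{\sigma k}=\sum_{s:\sigma(s)=k}\beta_s$. For $a\ge0$ and a \emph{margin} $t\in[0,\infty)^{\cT}$, its \emph{cost} is
\[
c_\sigma(a,t)=\min_{P\in\cP_\sigma}\max_{s\in A_\sigma}\Big\{aI(P,W_s)+t_{\sigma(s)}\sqrt{V(P,W_s)}\Big\}.
\]
The empty pattern has cost zero. \QED
\end{definition}

Both $I(P,W_s)$ and $V(P,W_s)$ are linear in $P$ on $\cP_\sigma$. For a cost vector $c=(c_\sigma)$, consider the linear program over probability vectors $p$ on the patterns
\begin{equation}\label{eq:primal}
F(c)=\min\Big\{\sum_\sigma p_\sigma c_\sigma:\ \sum_k\min\Big\{\nu_k,\sum_\sigma p_\sigma b_{\sigma k}\Big\}\ge1-\delta\Big\}.
\end{equation}
It is feasible: the patterns defined on all of $\cS$ by the $P_i$, with weights $\alpha_i$, supply exactly $\nu$. The constraint says that $\sum_\sigma p_\sigma b_\sigma+e\ge\nu$ for some $e\ge0$ with $\sum_ke_k\le\delta$. Duality therefore gives
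\begin{equation}\label{eq:dual}
F(c)=\max_{\lambda\ge0}G(c,\lambda),\qquad G(c,\lambda):=\ip{\lambda}{\nu}-\delta\|\lambda\|+\min_\sigma\{c_\sigma-\ip{\lambda}{b_\sigma}\}.
\end{equation}
Let $\Lambda(c)$ be the set of maximizers. The \emph{price} of target $k$ is $M_k(c)=\max\{\lambda_k:\lambda\in\Lambda(c)\}$.

Call a function \emph{tame} if it is Lipschitz, semialgebraic and positively homogeneous of degree one. For a tame $f$ on $[0,\infty)^{j+1}$, define its lexicographic derivatives (cf.\ \cite{Nes05}) by
\[
\partial_0f=f(1,0,\dots,0),\qquad\partial_if=\partial_{i-1}f',\qquad f'(z):=\lim_{\epsilon\downarrow0}\frac{f(1,\epsilon z)-f(1,0)}{\epsilon}.
\]
Each $c_\sigma$ is tame. Lemmas~\ref{le:tame} and \ref{le:lp} below show that the following quantities exist.

\begin{definition}\label{de:levels}
Define the \emph{levels} $\cT_1,\cT_2,\dots\subseteq\cT$ recursively. For $j=0,1,\dots$, put
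\begin{align*}
c^{(j)}(z_0,\dots,z_j)&=c\Big(z_0,\sum_{i=1}^jz_i\one_{\cT_i}\Big),\\
\cT_{j+1}&=\{k\notin\cT_1\cup\dots\cup\cT_j:\ \partial_j(M_k\circ c^{(j)})>0\}.
\end{align*}
Let $m\le|\cT|$ be the first $j$ with $\cT_{j+1}=\emptyset$. Put $T_j=\partial_j(F\circ c^{(m)})$ for $0\le j\le m$, and $T_j=0$ for $j>m$. \QED
\end{definition}

None of these quantities involves $n$. We will use two conditions.
\begin{itemize}
\item[(C1)] \emph{Nondegeneracy.} Whenever $P$ attains the minimum $c_\sigma(1,0)>0$ and $s\in A_\sigma$ has $I(P,W_s)=c_\sigma(1,0)$, deleting $s$ from $\sigma$ strictly lowers the cost at $(1,0)$.
\item[(C2)] \emph{Symmetry.} For all $\sigma,a,t$, the minimum $c_\sigma(a,t)$ is attained by some $P$ such that, for each $s\in A_\sigma$ and $(X,Y)\sim P\times W_s$,
\begin{equation}\label{eq:Z}
Z:=\ln\frac{W_s(Y|X)}{Q_{\sigma(s)}(Y)}-D\big(W_s(\cdot|X)\,\|\,Q_{\sigma(s)}\big)
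\end{equation}
satisfies $\E[Z|Y]=0$.
\end{itemize}

\subsection{Theorems}

Write $\ln_1n=\ln n$ and $\ln_{j+1}n=\ln\ln_jn$.

\begin{theorem}\label{th:exp}
For every finite mixture on finite alphabets and every $\delta\in(0,1)$, we have $T_0=\Sv(\delta)$, $T_j\ge0$, and
\begin{equation}\label{eq:bounds}
nT_0+\sum_{j=1}^mT_j\sqrt{n\ln_jn}-O(\sqrt n)\ \le\ \ell_n^*(\delta)\ \le\ nT_0+O(\sqrt{n\ln n}).
\end{equation}
If (C1) or (C2) holds, then
\begin{equation}\label{eq:exp}
\ell_n^*(\delta)=n\Sv(\delta)+\sum_{j=1}^mT_j\sqrt{n\ln_jn}+O(\sqrt n).
\end{equation}
Under (C1), moreover, $T_j=0$ for $j\ge2$.
\end{theorem}
(Proof) See Sect.~\ref{sec:pf2}. \QED

\begin{proposition}\label{pr:cond}
(a) For fixed finite $\cX,\cY,\Theta,\cS$, condition (C1) holds for Lebesgue-almost every choice of $\{P_i\}$ and $\{W_s\}$.

(b) Let $\cX=\mathcal A\times\mathbb G$ and $\cY=\mathcal B\times\mathbb G$, where $\mathbb G$ is a finite abelian group. Suppose that $W_s$ maps $(w,g)$ to $(k_s(w),g+N_{s,w})$, where $k_s$ is a function and the law of the noise $N_{s,w}$ depends only on $s$ and $w$. Suppose also that, under each $P_i$, $g$ is uniform and independent of $w$. Then (C2) holds.
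\end{proposition}
(Proof) See Sect.~\ref{sec:pfpr}. \QED

\begin{theorem}\label{th:depth}
For every integer $N\ge1$ there are a mixed memoryless source and a mixed memoryless channel, each with $N+1$ components on finite alphabets, such that for $\delta=1/(2(N+1)^2)$,
\[
\frac{\ell_n^*(\delta)}{\ln2}=\frac{N+2}{N+1}\,n+\frac1{N+1}\sum_{j=1}^N\sqrt{n\ln_jn}+O(\sqrt n).
\]
\end{theorem}
(Proof) See Sect.~\ref{sec:pf3}. \QED

\begin{remark}
The iterated logarithms arise as follows. A margin of $t$ standard deviations costs order $t\sqrt n$ nats and loses a fraction of about $e^{-t^2/2}$ of a target. If replacing the lost mass costs $\lambda\sqrt n$ per unit, the best margin is about $\sqrt{2\ln\lambda}$. For $\lambda\asymp\sqrt n$ this is $\sqrt{\ln n}$; a similar balance governs the throughput of retransmission schemes \cite{PPV10}. Over a mixed channel, a codeword that serves one target in one state can serve a second target in another state. The price of the second target can then be the \emph{margin} of the first, and this can repeat. \QED
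\end{remark}

\begin{remark}
We do not determine whether \eqref{eq:exp} holds when both conditions fail. Nor do we determine the coefficient of $\sqrt n$. For the identity channel $T_j=0$ for $j\ge1$, and that coefficient is the subject of \cite{KPV15} and \cite[Theorem 7]{YH18}. \QED
\end{remark}

\section{Proof of Theorems \ref{th:exp} and \ref{th:depth}}

\subsection{Lemmas}

Put $a_0=\sqrt n$ and $a_j=\sqrt{\ln_jn}$, so that $a_{j+1}^2=2\ln a_j$. Put $\tau(w)=\sqrt{2\ln(1+w)}$, applied to vectors coordinatewise. The function $\tau$ is increasing and subadditive, and $\tau(w)\le\sqrt{2w}$. We use four known facts.
\begin{enumerate}
\item If a system $Az\le b$ is solvable, the distance from any $z$ to its solution set is at most $H\|(Az-b)^+\|$, where $H$ depends only on $A$ (Hoffman \cite{Hof52}).
\item Functions defined from semialgebraic ones by suprema, infima and limits are semialgebraic. A bounded semialgebraic function of $\epsilon>0$ converges as $\epsilon\downarrow0$, with error $O(\epsilon^\theta)$ for some $\theta>0$ \cite{BCR}.
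\item Let $\Sigma$ be a sum of independent centered variables bounded by $C$, with total variance $v$. Then $\Pr[\Sigma>\sqrt{2vz}+Cz]\le e^{-z}$ for $z>0$ (Bernstein's inequality).
\item For the same $\Sigma$, the $L^1$ distance between the distribution functions of $\Sigma$ and of $\mathcal N(0,v)$ is at most $C$. This follows by scaling from \cite[Theorem 1.1]{Gol10}, and is trivial for $v=0$.
\end{enumerate}

\begin{lemma}\label{le:tame}
If $f$ is tame, then $f'$ exists and is tame, and $f(a_0,\dots,a_j)=\sum_{i=0}^j(\partial_if)\,a_i+o(1)$.
\end{lemma}
(Proof) The difference quotients defining $f'$ are semialgebraic, bounded in $\epsilon$, and Lipschitz in $z$ uniformly in $\epsilon$. So $f'$ exists and is tame, and the convergence is uniform on $\|z\|\le1$. By Fact 2 the uniform error is $O(\epsilon^\theta)$. Take $\epsilon=a_1/a_0$ and $z=(a_1,\dots,a_j)/a_1$. Homogeneity gives
\[
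f(a_0,\dots,a_j)=a_0\,\partial_0f+f'(a_1,\dots,a_j)+O\big(a_1(a_1/a_0)^\theta\big).
\]
The last term tends to zero. Since each $a_i$ exceeds every fixed power of $a_{i+1}$ for large $n$, the argument can be repeated for $f'$. \QED

\begin{lemma}\label{le:lp}
The functions $F$ and $M_k$ are tame. There is $\kappa>0$, independent of $c$, such that
\begin{equation}\label{eq:sharp}
G(c,\lambda)\le F(c)-\kappa\operatorname{dist}(\lambda,\Lambda(c))\qquad(\lambda\ge0).
\end{equation}
\end{lemma}
(Proof) Since $\nu$ is a convex combination of the $b_\sigma$, we have $G(c,\lambda)\le\|c\|-\delta\|\lambda\|$. Hence $\Lambda(c)$ is compact. It is the solution set of
\[
\lambda\ge0,\qquad\ip{\lambda}{\nu-b_\sigma}-\delta\lambda_k\ge F(c)-c_\sigma\quad\text{for all }\sigma,k.
\]
The matrix of this system does not depend on $c$, and the largest violation at $\lambda\ge0$ is $F(c)-G(c,\lambda)$. Fact 1 gives \eqref{eq:sharp}.

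Both $F$ and $G$ are $1$-Lipschitz in $c$. So every point of $\Lambda(c')$ is within $2\|c-c'\|/\kappa$ of $\Lambda(c)$, and $M_k$ is Lipschitz. Homogeneity is clear, and semialgebraicity follows from Fact 2. \QED

Write $c_n^{(j)}=c^{(j)}(a_0,\dots,a_j)$ and $t^*=\sum_{j=1}^ma_j\one_{\cT_j}$, so that $c_n^{(m)}=c(\sqrt n,t^*)$. The next lemma says that these margins agree with the prices they induce.

\begin{lemma}\label{le:levels}
We have $\tau(M_k(c_n^{(m)}))=t_k^*+o(1)$ for all $k$. Moreover, $F(c_n^{(m)})=\sum_{j=0}^mT_ja_j+o(1)$ and $T_j\ge0$.
\end{lemma}
(Proof) We show by induction on $j$ that, for $k\notin\cT_1\cup\dots\cup\cT_j$,
\begin{equation}\label{eq:price}
M_k(c_n^{(j)})=\partial_j(M_k\circ c^{(j)})\,a_j+o(1).
\end{equation}
For $j=0$ this is homogeneity. For $j\ge1$, the induction hypothesis and $k\notin\cT_j$ give $M_k(c_n^{(j-1)})=o(1)$. The Lipschitz property then gives $M_k(c_n^{(j)})=O(a_j)$. So the terms with $i<j$ in Lemma~\ref{le:tame} vanish, which proves \eqref{eq:price}.

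For $j<m$ we have $c_n^{(m)}-c_n^{(j)}=O(a_{j+1})$. Hence $M_k(c_n^{(m)})\asymp a_j$ for $k\in\cT_{j+1}$, and $\tau$ of this value is $a_{j+1}+o(1)$. If $k$ lies in no level, \eqref{eq:price} with $j=m$ gives $M_k(c_n^{(m)})=o(1)$.

The expansion of $F$ is Lemma~\ref{le:tame}. For $1\le j\le m$, comparing expansions shows that $T_j$ is the limit of $[F(c_n^{(j)})-F(c_n^{(j-1)})]/a_j$. This is nonnegative because $F$ is monotone. Clearly $T_0\ge0$. \QED

\subsection{Proof of Theorem \ref{th:exp}}\label{sec:pf2}

\emph{1) Converse Part:} Let $\lambda=\lambda(n)\ge0$ satisfy $\|\lambda\|\le C_0\sqrt n$. We show that every code with $d_n\le\delta$ satisfies
\begin{equation}\label{eq:conv}
\E[\ell_n]/\sqrt n\ge G\big(c(\sqrt n,\tau(\lambda)),\lambda\big)-O(1).
\end{equation}
All error terms below are uniform in the code. They may depend on a large constant $B$, to be fixed later.

(i) \emph{Reduction to one codeword.} Use the coupling of Sect.~\ref{sec:pf1}, and let $\mathsf k$ be the index of $\sQ$. Put $\imath_{sk}(x,y)=\ln(W_s(y|x)/Q_k(y))$ when both probabilities are positive, and $\imath_{sk}(x,y)=0$ otherwise. Extend it additively to sequences. For fixed $\bx$ and $s$,
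\[
\E\big[e^{\imath_{sk}(\bx,Y^n)}\one\{W_s^n(Y^n|\bx)>0\}\,\big|\,\mathsf k=k\big]\le1.
\]
The union bound that gave \eqref{eq:union}, now also taken over $s$, yields
\[
\Pr[\chi_n=1,\ \imath_{\sS\mathsf k}(\tilde X^n,\tilde Y^n)>\ell_n+\sqrt n]=O(ne^{-\sqrt n}).
\]
Let $\hat P_{\by}$ be the type of $\by$, and put $\omega_k(\by)=(\lambda_k-B\sqrt n\|\hat P_{\by}-Q_k\|)^+$. The type of $n$ independent letters deviates from its mean by $O(n^{-1/2})$ on average. Therefore
\begin{equation}\label{eq:reward}
\ip{\lambda}{\nu}-\delta\|\lambda\|-O(1)\le\E[\omega_{\mathsf k}(Y^n)\chi_n]
\le\E\sum_k\omega_k(\tilde Y^n)\one\{\imath_{\sS k}(\tilde X^n,\tilde Y^n)\le\ell_n+\sqrt n\}+o(1).
\end{equation}

Condition on $\sS=s$ and on a string whose codeword has type $P$. Put
\[
u_{sk}=\sqrt n\|PW_s-Q_k\|,\qquad w_{sk}=(\lambda_k-Bu_{sk})^+.
\]
Then $\E|\omega_k(\tilde Y^n)-w_{sk}|=O(1)$. Let $n\mu_{sk}(P)$ and $nv_{sk}(P)$ be the conditional mean and variance of $\imath_{sk}(\tilde X^n,\tilde Y^n)$. They are linear in $P$. When $PW_s=Q_k$, we have $\mu_{sk}(P)=I(P,W_s)$ and $v_{sk}(P)=V(P,W_s)$.

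Let $\Phi_{sk}$ be the distribution function of $\mathcal N(\sqrt n\mu_{sk},v_{sk})$. Apply Fact 4 on the interval $[\ell_n+\sqrt n,\ell_n+2\sqrt n]$. The event in \eqref{eq:reward} then has conditional probability at most $\Phi_{sk}(\ell_n/\sqrt n+2)+O(n^{-1/2})$. Since $w_{sk}=O(\sqrt n)$, it follows that
\begin{equation}\label{eq:psi}
\frac{\E[\ell_n]}{\sqrt n}\ge\ip{\lambda}{\nu}-\delta\|\lambda\|+\inf_P\min_{r\ge0}\Psi_P(r)-O(1),\qquad
\Psi_P(r):=r-\sum_{s,k}\beta_sw_{sk}\Phi_{sk}(r).
\end{equation}
The minimum over $r$ is attained, since $\Psi_P$ is lower semicontinuous and tends to infinity.

(ii) \emph{Each pair $(s,k)$ is either negligible or has a full margin.} Fix $P$, and let $r$ minimize $\Psi_P$. Let $h>0$ be a constant with $h^2\ge v_{sk}(P)$ for all $s,k,P$. From $\Psi_P(r+h)\ge\Psi_P(r)$ we get
\[
\beta_sw_{sk}[\Phi_{sk}(r+h)-\Phi_{sk}(r)]\le h.
\]
Let $\Phi$ be the standard normal distribution function. If $v_{sk}>0$, then $z=(r-\sqrt n\mu_{sk})/\sqrt{v_{sk}}$ therefore satisfies
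\begin{equation}\label{eq:incr}
w_{sk}[\Phi(z+1)-\Phi(z)]=O(1).
\end{equation}
If $z<0$, log-concavity gives $\Phi(z+1)/\Phi(z)\ge\Phi(1)/\Phi(0)>1$, and \eqref{eq:incr} gives $w_{sk}\Phi(z)=O(1)$. If $z\ge0$, then \eqref{eq:incr} gives $1+w_{sk}=O(e^{(z+1)^2/2})$, so that $\tau(w_{sk})\le z+O(1)$.

Call $(s,k)$ \emph{active} if $w_{sk}>0$ and $r\ge\sqrt n\mu_{sk}$. We have shown that inactive pairs contribute $O(1)$ to $\Psi_P(r)$, and that active pairs satisfy
\begin{equation}\label{eq:active}
\sqrt n\mu_{sk}(P)+\tau(w_{sk})\sqrt{v_{sk}(P)}\le r+O(1).
\end{equation}
Both statements are immediate when $v_{sk}=0$.

(iii) \emph{The active pairs form a pattern.} Each active pair has $\|PW_s-Q_k\|<C_0/B$. There are finitely many systems of equations of the form $P'W_s=Q_k$. By compactness, each system with no solution in $\cP(\cX)$ has a positive minimal residual. So for large $B$ the equations of the active pairs have a common solution. As the $Q_k$ are distinct, the active pairs form the graph of a pattern $\sigma$.

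Let $\bar u$ be the sum of $u_{sk}$ over the active pairs. By Fact 1 there is $P'\in\cP_\sigma$ at which every $\mu_{sk}$ and $v_{sk}$ differs from its value at $P$ by at most $C_1\bar u/\sqrt n$. The constant $C_1$ does not depend on $B$. For an active pair, $\tau(\lambda_k)\le\tau(w_{sk})+\sqrt{2B\bar u}$. Hence \eqref{eq:active} gives
\begin{align*}
\sqrt nI(P',W_s)+\tau(\lambda_k)\sqrt{V(P',W_s)}
&\le r+C_1\bar u+h\sqrt{2B\bar u}+\tau(\lambda_k)\sqrt{C_1\bar u/\sqrt n}+O(1)\\
&\le r+(C_1+2)\bar u+O(1),
\end{align*}
where we used the arithmetic--geometric mean inequality and $\tau(\lambda_k)^2=O(\ln n)$. Thus
\[
c_\sigma(\sqrt n,\tau(\lambda))\le r+(C_1+2)\bar u+O(1),
\]
and this also holds if $\sigma$ is empty. On the other hand, the sum of $\beta_sw_{sk}$ over the active pairs is at most $\ip{\lambda}{b_\sigma}-B\bar u\min_s\beta_s$. Fix $B$ so large that also $B\min_s\beta_s\ge C_1+2$. Then
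\[
\Psi_P(r)\ge c_\sigma(\sqrt n,\tau(\lambda))-\ip{\lambda}{b_\sigma}-O(1).
\]
With \eqref{eq:psi}, this proves \eqref{eq:conv}.

(iv) \emph{Choice of $\lambda$.} For each $k$, pick a point of $\Lambda(c_n^{(m)})$ attaining $M_k=M_k(c_n^{(m)})$. Let $\lambda$ be the average of these points. Then $\lambda\in\Lambda(c_n^{(m)})$ and $M_k/|\cT|\le\lambda_k\le M_k=O(\sqrt n)$. By Lemma~\ref{le:levels}, $\tau(\lambda)=t^*+O(1)$. So \eqref{eq:conv} gives
\begin{equation}\label{eq:lower}
\ell_n^*(\delta)/\sqrt n\ge F(c_n^{(m)})-O(1),
\end{equation}
which is the lower bound in \eqref{eq:bounds}.

\emph{2) Direct Part:} We prove that
\begin{equation}\label{eq:upper}
\ell_n^*(\delta)/\sqrt n\le F(c)+O(1),\qquad c:=c(\sqrt n,t),
\end{equation}
in two cases. In Case I the mixture is arbitrary, $t=a_1\one_{\cT}$, and we put $\eta_k=0$. In Case II condition (C2) holds, $t=t^*$, and we put $\eta_k=\epsilon_0/(1+M_k(c))$ with $\epsilon_0=\min\{1/2,\kappa/(2|\cT|)\}$.

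(i) \emph{Choice of weights.} In \eqref{eq:primal}, replace $b_{\sigma k}$ by $(1-\eta_k)b_{\sigma k}$ and $\delta$ by $\delta-2/\sqrt n$. The dual objective grows by at most $\sum_k\eta_k\lambda_k+2\|\lambda\|/\sqrt n$. With $\Delta=\operatorname{dist}(\lambda,\Lambda(c))$, we have $\lambda_k\le M_k(c)+\Delta$ and $M_k(c)=O(\sqrt n)$. So for large $n$ the growth is at most $\kappa\Delta+O(1)$. By \eqref{eq:sharp}, the new dual value is at most $F(c)+O(1)$. Duality gives a probability vector $p$ with
\begin{equation}\label{eq:p}
\sum_\sigma p_\sigma c_\sigma\le F(c)+O(1),\qquad
\sum_k\min\Big\{\nu_k,(1-\eta_k)\sum_\sigma p_\sigma b_{\sigma k}\Big\}\ge1-\delta+\frac2{\sqrt n}.
\end{equation}

(ii) \emph{The code.} Let $P_\sigma$ attain $c_\sigma$; in Case II choose it as in (C2). Draw $\sigma\sim p$ and $\bar X^n\sim P_\sigma^n$. Let $\ell$ be the least multiple of $\ln K$ that is at least
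\[
\max_{s\in A_\sigma}\Big\{\sum_{j=1}^nD\big(W_s(\cdot|\bar X_j)\,\|\,Q_{\sigma(s)}\big)+t_{\sigma(s)}\sqrt{nV(P_\sigma,W_s)}\Big\}+(C_2+2)\sqrt n,
\]
where $C_2$ is a large constant and an empty maximum is zero. Each sum has mean $nI(P_\sigma,W_s)$ and variance $O(n)$. Hence $\E[\ell]\le\sqrt nF(c)+O(\sqrt n)$.

Apply Lemma~\ref{le:cover} with $\gamma=\sqrt n$ and $\Omega=P_{Y^n}\ge\nu_kQ_k^n$. Fix $\sigma$ and $s\in A_\sigma$, and put $k=\sigma(s)$ and $V=V(P_\sigma,W_s)$. Let $Z_1,\dots,Z_n$ be the variables \eqref{eq:Z} for the $n$ uses of $W_s$. They are bounded and centered, with variance $V$. For large $n$, the indicator in Lemma~\ref{le:cover} equals one unless
\begin{equation}\label{eq:fail}
\sum_jZ_j>t_k\sqrt{nV}+C_2\sqrt n.
\end{equation}
Let $e_{\sigma s}(\by)$ be the conditional probability of \eqref{eq:fail} given the output $\by$. Then
\begin{equation}\label{eq:g}
g(\by)\ge\sum_\sigma p_\sigma\sum_{s\in A_\sigma}\beta_sQ_{\sigma(s)}^n(\by)\,(1-e_{\sigma s}(\by)).
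\end{equation}

(iii) \emph{The distance.} We claim that
\begin{equation}\label{eq:e}
\sum_{\by}Q_k^n(\by)\,(e_{\sigma s}(\by)-\eta_k)^+\le n^{-1/2}.
\end{equation}
In Case I this is Fact 3 with $z=\frac12\ln n$.

In Case II, the outputs with $\|\hat P_{\by}-Q_k\|>n^{-1/3}$ have probability $o(n^{-1/2})$, again by Fact 3. Given any other output, the $Z_j$ are independent. By (C2) they are centered, with total variance $nV+O(n^{2/3})$. Take $z=\ln(1/\eta_k)=O(\ln n)$. By Lemma~\ref{le:levels}, $\sqrt{2z}\le t_k+O(1)$. So Fact 3 gives $e_{\sigma s}(\by)\le\eta_k$ when $C_2$ is large. This proves \eqref{eq:e}.

By \eqref{eq:g} and \eqref{eq:e}, $g$ dominates $\sum_k(1-\eta_k)\sum_\sigma p_\sigma b_{\sigma k}Q_k^n$, except for a mass of at most $n^{-1/2}$. Together with \eqref{eq:p}, this gives $|g\wedge P_{Y^n}|\ge1-\delta+n^{-1/2}$. Lemma~\ref{le:cover} now gives $d_n\le\delta$ for large $n$, and \eqref{eq:upper} follows.

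\emph{3) Comparison of the Bounds:} Case I and the Lipschitz property give the upper bound in \eqref{eq:bounds}. Thus $\ell_n^*(\delta)/n\to T_0$ for every $\delta\in(0,1)$. By \eqref{eq:dual}, $T_0$ is convex in $\delta$, hence continuous on $(0,1)$. It follows that $T_0=\Sv(\delta)$. Under (C2), Case II and \eqref{eq:lower} give \eqref{eq:exp}.

Now assume (C1), and put $\bar c_n=c(a_0,a_1\one_{\cT})$. We have $c_n^{(1)}\le c_n^{(m)}\le\bar c_n$ for large $n$. So it suffices to prove $F(\bar c_n)=F(c_n^{(1)})$ for large $n$. This gives \eqref{eq:exp} by Case I, and also $T_j=0$ for $j\ge2$.

Suppose not. Then, along a subsequence, a fixed pattern $\sigma$ has positive weight in an optimal $p$ for $c_n^{(1)}$, and has $\bar c_{n,\sigma}>c_{n,\sigma}^{(1)}$. Let $P_n$ attain $c_{n,\sigma}^{(1)}$, and let $\lambda_n\in\Lambda(c_n^{(1)})$. Along a further subsequence, $P_n$ tends to some $P$ attaining $c_\sigma(1,0)$, and $\lambda_n/a_0$ tends to some $\lambda\in\Lambda(c(1,0))$. By complementary slackness and passage to the limit, $\sigma$ minimizes $c_{\sigma'}(1,0)-\ip{\lambda}{b_{\sigma'}}$ over all patterns $\sigma'$.

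We have $c_\sigma(1,0)>0$. Indeed, $I=0$ implies $V=0$, so otherwise $c_\sigma$ would vanish identically. Consider $s\in A_\sigma$ with $\sigma(s)\notin\cT_1$. Then $\lambda_{\sigma(s)}=0$, so deleting $s$ cannot lower the cost at $(1,0)$. By (C1), $I(P,W_s)<c_\sigma(1,0)$. For large $n$, raising the margins of all such $s$ to $a_1$ therefore leaves the maximum at $P_n$ unchanged. This gives $\bar c_{n,\sigma}\le c_{n,\sigma}^{(1)}$, a contradiction. \QED

\subsection{Proof of Proposition \ref{pr:cond}}\label{sec:pfpr}

(a) We may assume $|\cX|,|\cY|\ge2$, since otherwise all costs vanish. We may also assume that all entries of the $P_i$ and $W_s$ are positive. Put $h_{sx}=H(W_s(\cdot|x))$. Let $\mathcal R$ be the countable ring of functions of the parameters generated by these entries and by the entropies $H(P_iW_s)$.

Suppose that a polynomial in the $h_{sx}$ with coefficients in $\mathcal R$ vanishes for all parameter values. Fix $s,x$ and two output letters $y,y'$. Continue analytically in $\zeta=W_s(y|x)$, keeping $W_s(y|x)+W_s(y'|x)$ fixed, along a path that approaches $0$ on the real axis, circles it, and returns. Each turn changes $h_{sx}$ by $\pm2\pi\mathrm i\zeta$. All the other functions return to their values, because $P_iW_s(y)>0$ at $\zeta=0$. So the polynomial has infinitely many roots in the variable $h_{sx}$, and the coefficient of each power of $h_{sx}$ vanishes. By induction on the number of variables, all coefficients of the polynomial are zero in $\mathcal R$.

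A nonzero real-analytic function on a connected open set vanishes only on a null set. Hence, for almost every parameter value, the numbers $h_{sx}$ are algebraically independent over the field $\mathbb F$ generated by the values of $\mathcal R$. Fix such a parameter value.

The polytope $\cP_\sigma$ is defined over $\mathbb F$, and on it
\[
I(P,W_s)=H(Q_{\sigma(s)})-\sum_xP(x)h_{sx}.
\]
On a face of dimension $q$, the gradients of any $q$ or fewer of these functions are linearly independent, since a suitable minor is a nonzero polynomial in the $h_{sx}$ over $\mathbb F$.

Suppose that (C1) fails at $(\sigma,P,s)$. Then $A=A_\sigma\setminus\{s\}$ is nonempty, and $P$ minimizes $\max_{s'\in A}I(\cdot,W_{s'})$ on $\cP_\sigma$, with value $c_\sigma(1,0)$. Take a relative interior point of the set of minimizers. The smallest face containing this point, say of dimension $q$, contains all the minimizers. On this face, zero is a convex combination of the gradients of the functions that are maximal at the point. So there are more than $q$ such gradients, and they span all directions of the face. Each of these functions is constant on the set of minimizers. Hence $P$ is the only minimizer.

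As the unique solution of a linear program, $(P,c_\sigma(1,0))$ has its entries in the field generated over $\mathbb F$ by the $h_{s'x}$ with $s'\ne s$. The equation $I(P,W_s)=c_\sigma(1,0)$ then contradicts algebraic independence.

(b) Under every target, the $\mathbb G$-coordinate is uniform and independent of the first coordinate. Given $P\in\cP_\sigma$, make $g$ uniform and independent of $w$. This preserves membership in $\cP_\sigma$ and the values of $I$ and $V$. Now $Z=\ln P_{N_{s,w}}(N_{s,w})+H(N_{s,w})$ has mean zero given $w$. The first output coordinate is a function of $w$, and the second is independent of $(w,N_{s,w})$. Hence $\E[Z|Y]=0$. \QED

\subsection{Proof of Theorem \ref{th:depth}}\label{sec:pf3}

Let $\Theta=\cS=\{0,\dots,N\}$, with all weights equal to $\rho=1/(N+1)$, so that $\delta=\rho^2/2$. Let $\cX=\{0,\dots,N\}\times\mathbb Z_8$ and $\cY=\{0,\dots,N+1\}\times\mathbb Z_8$. Let $P_i$ be uniform on $\{i\}\times\mathbb Z_8$. The channel $W_s$ maps $(i,g)$ to $(k,g+\text{noise})$ as in the table below. Throughout this proof, $I=I(P_i,W_s)$, $\sqrt V=\sqrt{V(P_i,W_s)}$, costs and prices are in units of $\ln2$.
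\begin{center}
\begin{tabular}{l|c|l|c|c}
case & $k$ & noise & $I$ & $\sqrt V$\\\hline
$s=0,\ i=0$ & $0$ & none & 3 & 0\\
$s=0,\ i\ge1$ & $i+1$ & uniform on $\mathbb Z_8$ & 0 & 0\\
$s\ge1,\ i=s$ & $s$ & $(\frac12,\frac18,\frac18,\frac18,\frac18,0,0,0)$ & 1 & 1\\
$s=1,\ i\ne1$ & $1$ & uniform on four points & 1 & 0\\
$s\ge2,\ i\ne s$ & $s$ & uniform on $\mathbb Z_8$ & 0 & 0
\end{tabular}
\end{center}
Condition (C2) holds by Proposition~\ref{pr:cond}(b). Target $Q_k$ is uniform on $\{k\}\times\mathbb Z_8$, for $0\le k\le N+1$.

A pattern has $\sigma(s)=s$ for every $s\ge1$ in $A_\sigma$. If $0\in A_\sigma$, then $\sigma(0)$ determines the first input coordinate $i$. If $0\notin A_\sigma$, the input $P_0$ is optimal. Therefore
\[
c_\sigma(a,t)=\begin{cases}
3a&\text{if }\sigma(0)=0,\\
a+t_i&\text{if }\sigma(0)=i+1\text{ with }i\ge1\text{ and }i\in A_\sigma,\\
a\,\one\{1\in A_\sigma\}&\text{otherwise.}
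\end{cases}
\]
Assume $a\ge t_1\ge\dots\ge t_N\ge0$. Let $\sigma_i$ be the pattern on all of $\cS$ defined by $P_i$, and let $\sigma_*$ be the pattern on $\{1,\dots,N\}$. Give weight $\rho$ to each of $\sigma_1,\dots,\sigma_N$, and weight $\rho/2$ to each of $\sigma_0$ and $\sigma_*$. The supply equals $\nu$, except for a deficit of $\delta$ at target $0$.

Define $\lambda$ by $\rho\lambda_0=\rho\lambda_1=2a$ and $\rho\lambda_{i+1}=t_i$ for $1\le i\le N$. We check that
\[
c_\sigma-\ip{\lambda}{b_\sigma}+\rho\sum_{s=1}^N\lambda_s\ge a
\]
for every pattern, by bounding the left side from below.
\begin{itemize}
\item If $\sigma(0)=0$, it is at least $3a-2a$.
\item If $\sigma(0)=i+1$ and $i\in A_\sigma$, it is at least $(a+t_i)-t_i$.
\item If $\sigma(0)=i+1$ and $i\notin A_\sigma$, it is at least $2a-t_i$ when $1\notin A_\sigma$, and at least $a+t_{i-1}-t_i$ when $1\in A_\sigma$.
\item If $0\notin A_\sigma$, it is at least $a$ when $1\in A_\sigma$, and at least $2a$ otherwise.
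\end{itemize}
Equality holds for the patterns of positive weight, and the deficit lies where $\lambda$ is largest. So the primal and dual values agree, and
\begin{equation}\label{eq:Fex}
F(c(a,t))=\rho(N+2)a+\rho\sum_{i=1}^Nt_i.
\end{equation}

By complementary slackness, for every optimal $\lambda$ both $\sigma_i$ and $\sigma_*$ attain the minimum in \eqref{eq:dual}. This forces $\rho\lambda_{i+1}=t_i$. Hence $M_{i+1}=t_i/\rho$ for $1\le i\le N$, while $M_0,M_1\ge2a/\rho$. Definition~\ref{de:levels} now gives $\cT_1=\{0,1\}$ and $\cT_j=\{j\}$ for $2\le j\le N+1$. At each step the margins satisfy the assumed ordering for large $n$. Thus $t_i^*=a_i$ for $1\le i\le N$, and \eqref{eq:Fex} with Theorem~\ref{th:exp} proves the claim. \QED

\end{document}
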